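\documentclass[10pt,final,twocolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\B}{\mathbb{B}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\clip}{\operatorname{clip}}

\begin{document}
\title{Learning Generalized Nash Equilibria of Quasi-Periodic Convex Games Without Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies online convex games with time-varying coupled constraints that neither settle down nor are monotone. Players communicate over a connected graph and receive exact first-order feedback, only at the profile that they play. The gradients are continuous and a uniform Slater condition holds. A single randomized algorithm, run with a shared seed, is shown to drive the equilibrium gap and the constraint violation of the actual play to zero almost surely in every such game that is asymptotically quasi-periodic. It is given no information about the frequencies, their number, the moduli of continuity, or the speed at which the transient decays. A simpler deterministic algorithm, in which a player discloses only its constraint value and one bit per round, converges in every asymptotically almost periodic game of this kind, provided that its schedule is slow enough for that game. In contrast, no bound on the speed of variation guarantees convergence, for any algorithm, unless the bound is summable. The convergence results are asymptotic, and neither a rate nor computational efficiency is claimed.
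\end{abstract}

\begin{IEEEkeywords}
Online game, generalized Nash equilibrium, last-iterate convergence, almost periodicity, fixed-point index.
\end{IEEEkeywords}

\section{Introduction}
Firms that share a market capacity and users that share a network play games with coupled constraints. The standard solution of such a game is a \emph{generalized Nash equilibrium} (GNE), and in particular a variational GNE \cite{rosen,facchinei}. In applications, costs and capacities change from round to round and are observed only after the decisions are made. The basic question is then whether the sequence of play can approach the equilibria of the current game.

Existing answers use monotonicity together with slow variation. Duvocelle et al.\ \cite{duvocelle} proved convergence when the games tend to a strictly monotone limit, and bounded the average tracking error in strongly monotone games by their variation. Fixed coupled constraints were treated in \cite{lu}. Meng et al.\ \cite{meng} allowed the coupled constraints to vary. They proved convergence to the variational GNE when the games tend to a strongly monotone limit and the stepsizes are matched to the speed of this convergence.

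The Cournot market of \cite{meng} shows what is missing. Its costs and capacity follow the cycle $\sin(t/12)$. To illustrate convergence, the cycle has to be replaced by $\sin(12/t)$, which dies out. The original market is not even periodic in integer time. It is \emph{quasi-periodic}, as is any environment driven by finitely many cycles.

Less is known about persistent cycles. Periodic zero-sum games with a common equilibrium were studied in \cite{fiez,feng1,feng2}. Without a common equilibrium, the experiments of \cite{feng2} show learning settling on an orbit that misses the equilibria. Tracking bounds for time-varying variational inequalities, including periodic ones, were obtained in \cite{hadiji} under contraction or strong monotonicity hypotheses. For time-varying optimization, smooth finite-dimensional gradient-feedback algorithms track exactly only if they contain a model of the variation \cite{bianchin}.

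Without monotonicity, even a fixed game is delicate. Natural uncoupled dynamics fail \cite{hart}, although fixed points can be approached by homotopy \cite{eaves} and equilibria of finite games by random experimentation \cite{foster,germano}. Cycles add a new obstacle. An equilibrium may vanish as the phase moves, so that the players must jump to a distant one. Its location may depend on a frequency that is invisible from where they stand. An estimate of a real frequency eventually goes stale, and occasional exploration cannot refresh it, because infinitely many plays away from equilibrium already rule out convergence.

In this paper, it is shown that this obstacle can be overcome. All results concern convex games with continuous gradients, a uniform Slater condition, and exact feedback at the played profile. The contributions are the following.
\begin{itemize}
\item[1)] One randomized algorithm makes the actual play approach the variational GNEs almost surely in every asymptotically quasi-periodic game (Theorem~\ref{thm2}). No monotonicity, uniqueness, Diophantine condition or tuning is needed. The players share a random seed and relay their first-order feedback. To our knowledge, no earlier convergence result covers this class of games.
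\item[2)] A deterministic algorithm that relays only constraint values and one bit per player converges in every asymptotically almost periodic game, possibly with infinitely many frequencies. Its stage lengths must grow fast enough, depending on the game (Theorem~\ref{thm1}).
\item[3)] Recurrence cannot be replaced by slowness. Under any nonsummable bound on the variation per round, every algorithm fails on some two-player game (Theorem~\ref{thm3}).
\end{itemize}

Several ideas are borrowed. The estimate used by both algorithms is a worst-case form of forecasting by analogues \cite{lorenz}, and it restricts exploration as in safe optimization \cite{sui}. The use of connected sets of fixed points goes back to \cite{browder}. Random trials that end in an absorbing state appear in \cite{foster,germano}, and the nesting of accuracy levels is a finite-injury argument of the kind used in computability theory.

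Section~\ref{s2} formulates the problem. Section~\ref{s3} gives the deterministic algorithm and Section~\ref{s4} the universal one. Section~\ref{s5} treats slowly varying games, Section~\ref{s6} gives examples, and Section~\ref{s7} concludes.

{\em Notations.} $\Pi_S$ is the Euclidean projection onto $S$, $[v]_+$ is the positive part of $v$, and $\clip:=\Pi_{[-1,1]}$. Let $\T:=\mathbb R/\mathbb Z$ and $\mathbf e(\xi):=\exp(2\pi\mathrm i\xi)$. For $\xi\in\T^c$, $\|\xi\|$ is the largest distance of a coordinate from $0$. A set is \emph{clopen} if it is closed and open. The slice of a subset $O$ of a product is $O_b:=\{z:(b,z)\in O\}$. By convention, $\min\emptyset=\infty$.

\section{Preliminaries}\label{s2}
\subsection{Graph Theory}
There are $N$ players, placed at the vertices of an undirected graph. Neighbors exchange messages once after each round.

\begin{assumption}\label{a1}
The graph is connected.
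\end{assumption}

Let $D\ge1$ be a known upper bound on its diameter. Messages are relayed, so that whatever is announced after round $s$ is known to everyone before round $s+D$.

\subsection{Problem Formulation}
The model is that of \cite{meng}. Player $i$ has an action set $\Omega_i$, and $X:=\prod_i\Omega_i$ is known to all. In round $t\ge1$ its cost is $J_{i,t}(x)$, and the feasible set is
\[
\Omega^t:=\Big\{x\in X: g_t(x):=\sum_{i=1}^Ng_{i,t}(x_i)\le\mathbf 0_m\Big\}.
\]
After the profile $x_t$ is played, player $i$ observes the exact values of $J_{i,t}(x_t)$, $\nabla_iJ_{i,t}(x_t)$, $g_{i,t}(x_{i,t})$ and $\nabla g_{i,t}(x_{i,t})$. Nothing is observed at any other point. The sequence of games is fixed in advance.

Let $F_t$ stack the gradients $\nabla_iJ_{i,t}$, let $\nabla g_t$ have the gradients of the $m$ constraints as columns, and put $E_t:=(F_t,g_t,\nabla g_t)$.

\begin{assumption}\label{a2}
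Each $\Omega_i$ is nonempty, compact and convex. The function $J_{i,t}$ and the components of $g_{i,t}$ are convex and differentiable in $x_i$, and $E_t$ is continuous on $X$. There are $\varsigma>0$ and points $\bar x_t\in X$ with $g_t(\bar x_t)\le-\varsigma\mathbf 1_m$ for all $t$.
\end{assumption}

\begin{assumption}\label{a3}
There are $d\in\{1,2,\ldots,\infty\}$, $\theta\in\T^d$ and a continuous function $E$ on $\G\times X$, where $\G$ is the closure of $\mathbb Z\theta$ in $\T^d$, such that
\[
\lim_{t\to\infty}\ \max_{x\in X}\|E_t(x)-E(t\theta,x)\|=0.
\]
\end{assumption}

Such a game is \emph{asymptotically almost periodic}. It is \emph{asymptotically quasi-periodic} if $d<\infty$. The case $\theta=0$ consists of the games whose data $E_t$ converge uniformly, at any speed. None of $d$, $\theta$, $E$ and $\varsigma$ is known to the players.

Performance is measured by
\[
\Gap_t(x):=\max\Big\{\|[g_t(x)]_+\|,\ \max_{y\in\Omega^t}\langle F_t(x),x-y\rangle\Big\},
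\]
which vanishes exactly at the variational GNEs of round $t$. By convexity,
\begin{equation}\label{gain}
J_{i,t}(x)-J_{i,t}(y_i,x_{-i})\le\Gap_t(x)\quad\text{if }(y_i,x_{-i})\in\Omega^t.
\end{equation}
The objective is $\Gap_t(x_t)\to0$, without averaging and without exceptional rounds.

\subsection{Bohr Compactification and Fixed-Point Index}
The Bohr compactification $\B$ of $\mathbb Z$ is a compact Hausdorff abelian group containing $\mathbb Z$ densely \cite{rudin}. For each $\alpha\in\T$, the map $t\mapsto t\alpha$ extends to a continuous homomorphism $b\mapsto b\alpha$ on $\B$. The functions $\mathbf e(b\alpha)$ are all the characters of $\B$. They are orthonormal for Haar measure, and their span is dense in $C(\B)$. Hence the uniform measures on $\{b-1,\ldots,b-W\}$ tend to Haar measure. The homomorphism $b\mapsto b\theta$ maps $\B$ onto $\G$ and is open.

Let $Z$ be a compact convex subset of a Euclidean space and $\psi:Z\to Z$ be continuous. For a relatively open $U\subseteq Z$ with no fixed point on its relative boundary, the fixed-point index $\ind(\psi,U)$ is an integer with the following properties \cite{granas}.
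\begin{itemize}
\item $\ind(\psi,Z)=1$, and the index is $0$ if $U$ contains no fixed point.
\item It is additive over disjoint open subsets of $U$ that together contain all fixed points in $U$.
\item It is invariant under homotopies that have no fixed point on the boundary of $U$.
\end{itemize}

Finally, a connected component of a compact Hausdorff space is the intersection of the clopen sets containing it.

\section{Learning With a Prescribed Schedule}\label{s3}
The players agree on an extended action $z_t=(x_t,\lambda_t)$ in $Z:=X\times[0,1]^m$. The norm on $Z$ is the largest Euclidean norm of its $N+1$ blocks. With $\lambda^0:=1-\|\lambda\|_\infty$, define $\phi_t:Z\to Z$ by
\begin{equation}\label{phi}
\phi_t(x,\lambda):=\begin{pmatrix}\Pi_X\big(x-\lambda^0F_t(x)-\nabla g_t(x)\lambda\big)\\ \Pi_{[0,1]^m}\big(\lambda+g_t(x)\big)\end{pmatrix}.
\end{equation}
Player $i$ can compute block $i$ of $\phi_t(z_t)$ from its own feedback. The last block needs only the constraint values. Let $\rho_t:=\|z_t-\phi_t(z_t)\|$ be the \emph{observed residual}.

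Let $\Phi(b,\cdot)$ be the map (\ref{phi}) built from $E(b\theta,\cdot)$, and put
\begin{align*}
r(b,z)&:=\|z-\Phi(b,z)\|,\qquad (b,z)\in\B\times Z,\\
\Delta_t&:=\sup_{s\ge t}\max_{z\in Z}\|\phi_s(z)-\Phi(s,z)\|.
\end{align*}
Let $\theta^{[c]}\in\T^c$ be $\theta$, truncated or padded with zeros. Let $\omega(c)$ be the supremum of $|r(b,z)-r(b',z')|$ subject to $\|(b-b')\theta^{[c]}\|<1/c$ and $\|z-z'\|<1/c$. Then $\Delta_t\downarrow0$, and $\omega(c)\downarrow0$ by uniform continuity. These objects are used only in the analysis.

The algorithms have two ingredients. The first estimates the residual of a point before it is played. For a set $\R$ of rounds, called the \emph{record}, and an integer $c\ge1$, let
\begin{align}
u_t(z;c,\R):=\max_{\alpha\in\T^c}\min\big\{&\rho_s:\ s\in\R,\ s\le t-D,\nonumber\\
&\|(t-s)\alpha\|<\tfrac1c,\ \|z-z_s\|<\tfrac1c\big\}.\label{u}
\end{align}
Thus $u_t(z)$ is small if, whatever the frequencies are, a point near $z$ has done well at nearly the present phase. The function $u_t$ takes finitely many values.

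The second ingredient is a schedule of probes that is uncorrelated with every cycle. Fix a dense sequence $y_1,y_2,\ldots$ in $Z$, put $y_0:=y_1$, and define $\kappa(t)\ge0$ by
\[
\kappa(t)=k\iff \sqrt2\,t^2\bmod1\in I_k:=\Big(\frac1{k+2},\frac1{k+1}\Big).
\]
If $\kappa(t)\ge1$, then $y_{\kappa(t)}$ is the \emph{probe} of round $t$. Otherwise $t$ is a \emph{resting} round.

\begin{algorithm}[!htbp]\caption{Scheduled Learning by Analogues}\label{alg1}
Stage $j=1,2,\ldots$ lasts $T_j$ rounds. A round $s$ of stage $j$ is \emph{flagged} if $\rho_s<1/j$. Each player announces its constraint value and whether its own block of the residual is below $1/j$.

{\bf Initialization:} Stage $1$ is \emph{free}. In every free round, $z_t=y_{\kappa(t)}$.

{\bf Iteration:} In any other round $t$ of stage $j$, let $u=u_t(\cdot;j,\R)$, where $\R$ consists of the flagged rounds of stages $j-1$ and $j$.
\begin{itemize}
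\item If there is a probe and $u$ is finite at it, play the probe.
\item Otherwise, play the first $y_k$ with $u(y_k)<\infty$.
\item If there is none, declare a \emph{failure}. The rest of this stage, including round $t$, and all of the next stage are free.
\end{itemize}
\end{algorithm}

Whether $u$ is finite depends only on the flags and on past actions. All players therefore compute the same $z_t$. The following lemmas hold under Assumptions~\ref{a1}--\ref{a3}.

\begin{lemma}\label{l1}
If $\rho_t\to0$, then $\Gap_t(x_t)\to0$.
\end{lemma}

{\em Proof:} See Appendix~\ref{pA}. \hfill$\blacksquare$

\begin{lemma}\label{l2}
If $u:=u_t(z;c,\R)$ is finite, there is a round $s\in\R$, $s<t$, called a \emph{parent}, with $\rho_s\le u$, $\|(t-s)\theta^{[c]}\|<1/c$ and $\|z-z_s\|<1/c$. Both $r(t,z)$ and $\|z-\phi_t(z)\|$ are at most $u+\omega(c)+2\Delta_s$.
\end{lemma}

{\em Proof:} Take $\alpha=\theta^{[c]}$ in (\ref{u}) and use the definitions of $\omega$ and $\Delta$. \hfill$\blacksquare$

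\begin{lemma}\label{l3}
Let $c,D'\ge1$ be integers.
\begin{itemize}
\item[(a)] For a nonempty open $A\subseteq\B$ and $k\ge0$, there is $p>0$ such that, in every sufficiently long interval of rounds, a fraction at least $p$ satisfy $s\in A$ and $\kappa(s)=k$.
\item[(b)] For an open $O\subseteq\B\times Z$, there is $W$ with the following property. For all $t>W$, $z\in O_t$ and $\alpha\in\T^c$, some $s\in[t-W,t-D']$ has $\|(t-s)\alpha\|<1/c$ and has a probe $y\in O_s$ with $\|y-z\|<1/c$.
\item[(c)] There is $W$ such that, for all $t>W$ and $\alpha\in\T^c$, some resting round $s\in[t-W,t-D']$ has $\|(t-s)\alpha\|<1/c$.
\end{itemize}
\end{lemma}

{\em Proof:} See Appendix~\ref{pB}. \hfill$\blacksquare$

Call a round $t$ \emph{$O$-complete} if its probe is played whenever it exists and lies in $O_t$. Part (b) uses the same set $O$ in its hypothesis and its conclusion. This is what allows completeness to persist forever without any estimate of $\theta$.

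\begin{theorem}\label{thm1}
Under Assumptions~\ref{a1}--\ref{a3}, there is a sequence $\{T_j^*\}$, depending on the game, such that Algorithm~\ref{alg1} achieves $\Gap_t(x_t)\to0$ whenever $T_j\ge T_j^*$ for all large $j$.
\end{theorem}

{\em Proof:} Let $O^j:=\{r<1/(2j)\}$, and let $W^j$ be given by Lemma~\ref{l3}(b) for $O^j$, $c=j$ and $D'=D$. Choose $T_j^*\ge W^{j+1}$ with $\Delta_{T_j^*}<1/(2j+2)$. For large $j$, a round $s$ of stage $j$ with $(s,z_s)\in O^j$ is then flagged.

Let $j$ be large, and suppose that all rounds of stage $j-1$ are $O^{j-1}$-complete. We claim that all rounds of stage $j$ are $O^j$-complete and have no failure. This is clear if the stage is free. Otherwise, argue by induction on $t$. The preceding $W^j$ rounds lie in stages $j-1$ and $j$ and are $O^j$-complete. By Lemma~\ref{l3}(b), $u$ is finite on $O^j_t$. This slice is open, and it is nonempty by Brouwer's theorem, so it contains some $y_k$. The claim follows.

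A failure is followed by a free stage, in which every probe is played. By the claim, there are only finitely many failures. Lemma~\ref{l2} then gives $\rho_t\le1/(j-1)+\omega(j)+2\Delta_{j-1}$ in every late stage $j$, and Lemma~\ref{l1} applies. \hfill$\blacksquare$

\begin{remark}
Like the stepsizes in \cite[Theorem 2]{meng}, the schedule must be matched to the game. If it is too fast, a region that will be needed later may be abandoned. The resulting free stage can cause a large gap, and this may happen infinitely often.
\end{remark}

\section{Tracking Equilibria Without Prior Knowledge}\label{s4}
To remove the schedule, a failure at a fine accuracy must be repaired at a nearby accuracy, without exploring all of $Z$. The players also need to decide whether the region they hold contains exact equilibria at all phases. Small residuals do not settle this, so a positive index is used as evidence.

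From now on, each player announces its block of $\phi_t(z_t)$ and its constraint value. Random draws come from a shared seed. Let $\eps_j:=16^{-j}$ and $\eta_j:=\eps_j/8$.

The \emph{search rule} with parameters $(a,c,\R)$ acts as follows in round $t$, where $u=u_t(\cdot;c,\R)$. If there is a probe and $u<a$ at it, the probe is played. Otherwise, let $y_k$ be the first minimizer of $u$ among $y_1,y_2,\ldots$. It is played if $u(y_k)<a$. If not, the rule \emph{stops} without playing.

Fix a list of pairs of continuous maps $\Psi_q:\T^{d_q}\times Z\to Z$ and $\Xi_q:\T^{d_q}\times Z\to\mathbb R$, $q\ge1$, that is uniformly dense among such pairs for every finite dimension of the torus. A \emph{level-$j$ certificate of size $\ell$} on an interval of rounds consists of $q\le\ell$ and $\alpha\in\T^{d_q}$ such that $\psi_s:=\Psi_q(s\alpha,\cdot)$ and $\chi_s:=\Xi_q(s\alpha,\cdot)$ satisfy the following for every $s$ in the interval.
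\begin{itemize}
\item[(C1)] $\|z-\psi_s(z)\|\ge3\eta_j$ whenever $|\chi_s(z)|\le1$, and $\ind(\psi_s,\{\chi_s>0\})>0$.
\item[(C2)] If round $s$ has a probe $y$ with $\chi_s(y)>-1$, then $z_s=y$ and $\|\phi_s(y)-\psi_s(y)\|\le\eta_j$.
\end{itemize}
The existence of a certificate depends only on observed data.

\begin{algorithm}[!htbp]\caption{Universal Learning by Analogues}\label{alg2}
{\bf Initialization:} Let $c_0=0$, let $\R_0$ contain all rounds, and start Search$(0)$.

{\bf Search$(0)$}, begun in round $t_0$: Play $y_{\kappa(t)}$ for $t_0+D$ rounds. Then start Entry$(1)$.

{\bf Entry$(j)$}, begun in round $t_0$: Draw a rational $a_j\in(\eps_j/2,\eps_j)$ and integers $c_j>c_{j-1}$, $\ell_j\ge1$, $W_j\ge1$, from a distribution of full support that depends only on $(j,c_{j-1})$. Set $\R_j=\{s\ge t_0\}$. In each of $W_j$ rounds, draw $k\ge1$ with probability $2^{-k}$.
\begin{itemize}
\item If $u_t(y_k;c_j,\R_{j-1})<a_j$, play $y_k$.
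\item Otherwise, start Search$(j-1)$ at once.
\end{itemize}
If all $W_j$ rounds are played, start Search$(j)$.

{\bf Search$(j)$}, $j\ge1$, begun in round $t_0$: Let $L=W_j+t_0$. Apply the search rule $(a_j,c_j,\R_j)$ for $\ell_j+L+D$ rounds. If it stops, start Search$(j-1)$ at once. At the end, start Entry$(j+1)$ if there is a level-$j$ certificate of size $\ell_j$ on $[t_0+\ell_j,\,t_0+\ell_j+L)$. Otherwise start Search$(j-1)$.
\end{algorithm}

The parameters of level $j$ are redrawn only in Entry$(j)$. The next three lemmas show that a fortunate draw makes level $j$ a barrier below which Algorithm~\ref{alg2} never falls again. They assume Assumptions~\ref{a1}--\ref{a3} and $d<\infty$.

Let $K_a:=\{r\le a\}\subseteq\B\times Z$ and $\pi(b,z):=(b\theta,z)$. For an open $O\subseteq\B\times Z$ with $r>0$ on its boundary, put
\[
\iota(O,b):=\ind(\Phi(b,\cdot),O_b).
\]
If $a>0$ and $P$ is clopen in $K_a$, then $P\cap\{r<a\}$ is such a set, and its index is denoted by $\iota(P,b)$.

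\begin{lemma}\label{l4}
The function $\iota(O,\cdot)$ is locally constant. For each $\eps>0$, there are $\eps/2<a'<a''<\eps$ and a clopen subset $Q$ of $\pi(K_{a''})$ such that the compact set $\U:=K_{\eps/4}\cap\pi^{-1}(Q)$ has the following properties.
\begin{itemize}
\item[(i)] If $O$ is open, $r>\eps$ on its boundary, and $\iota(O,b)>0$, then $(O\cap\U)_b$ contains a fixed point of $\Phi(b,\cdot)$.
\item[(ii)] Let $a>a'$, and let $\Sigma$ be clopen in $\{r<a\}$ with $(\Sigma\cap\U)_b\ne\emptyset$ for all $b$. Then $\Sigma$ contains a clopen subset $P$ of $K_{a'}$ with $\iota(P,b)>0$ for all $b$.
\end{itemize}
\end{lemma}

{\em Proof:} See Appendix~\ref{pC}. \hfill$\blacksquare$

Fix $j\ge1$, and take $a',a'',Q,\U$ from Lemma~\ref{l4} with $\eps=\eps_j$. The central step is that the search rule recovers a certificate from plays in $\U$, even if these plays have no regular pattern in time.

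\begin{lemma}\label{l5}
For $a\in(a',a'')$ and $c\ge1$, there is $\ell$ with the following property. Start the search rule $(a,c,\R)$ in a round $t_0\ge\ell$, after any past, with $\R\supseteq\{s\ge t_0\}$. Suppose that it does not stop in its first $\ell$ rounds, and that $(t,z_t)\in\U$ in all resting rounds among them. If the rule is continued indefinitely, then $\min_ku_t(y_k;c,\R)<\eps/16$ for all $t\ge t_0+\ell$, and there is a level-$j$ certificate of size $\ell$ on $[t_0+\ell,\infty)$.
\end{lemma}

{\em Proof:} See Appendix~\ref{pD}. \hfill$\blacksquare$

\begin{lemma}\label{l6}
Given $c_{j-1}$, there are an admissible tuple $(a,c,\ell,W)$ and a round $t_*$ with the following property. Suppose that Entry$(j)$ begins after $t_*$, draws this tuple, and makes all $W$ plays with $(t,z_t)\in\U$ and $\rho_t\le\eps/8$. Then Search$(j-1)$ is never run again.
\end{lemma}

{\em Proof:} See Appendix~\ref{pE}. \hfill$\blacksquare$

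The main result can now be stated.

\begin{theorem}\label{thm2}
Under Assumptions~\ref{a1}--\ref{a3} with $d<\infty$, the play generated by Algorithm~\ref{alg2} satisfies
\[
\lim_{t\to\infty}\Gap_t(x_t)=0\quad\text{almost surely}.
\]
\end{theorem}

{\em Proof:} See Appendix~\ref{pF}. \hfill$\blacksquare$

\begin{corollary}\label{c1}
Under the assumptions of Theorem~\ref{thm2}, the following hold almost surely.
\begin{itemize}
\item[1)] $\sum_{t\le T}\|[g_t(x_t)]_+\|=o(T)$. For every player $i$, uniformly over all sequences with $(x'_{i,t},x_{-i,t})\in\Omega^t$,
\[
\sum_{t\le T}\big[J_{i,t}(x_t)-J_{i,t}(x'_{i,t},x_{-i,t})\big]\le o(T).
\]
\item[2)] If every $F_t$ is $\mu$-strongly monotone, then $\|x_t-x_t^*\|\to0$, where $x_t^*$ is the variational GNE of round $t$.
\end{itemize}
\end{corollary}

{\em Proof:} Part 1) follows by averaging and (\ref{gain}). Mixing $x_t$ with $\bar x_t$ shows that $\operatorname{dist}(x_t,\Omega^t)\le\operatorname{diam}(X)\Gap_t(x_t)/\varsigma$. Part 2) then follows from
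\begin{align*}
\mu\|x_t-x_t^*\|^2&\le\langle F_t(x_t)-F_t(x_t^*),x_t-x_t^*\rangle\\
&\le\Gap_t(x_t)+\|F_t(x_t^*)\|\operatorname{dist}(x_t,\Omega^t),
\end{align*}
since the $F_t$ are uniformly bounded. \hfill$\blacksquare$

\begin{remark}
Part 1) includes the static regret and the violation measure of \cite{meng}, but only for the games considered here. No regret guarantee is claimed for arbitrary sequences of games.
\end{remark}

\begin{remark}
Theorem~\ref{thm2} is consistent with \cite{bianchin}, because Algorithm~\ref{alg2} has unbounded memory. Both algorithms are expensive. Already for $\theta=0$ the problem includes the search for a Brouwer fixed point, whose query complexity is exponential in the dimension \cite{hirsch}.
\end{remark}

\section{Slowly Varying Games}\label{s5}
Suppose that only a bound $\max_x\|E_{t+1}(x)-E_t(x)\|\le v_t$ is given. If $\sum_tv_t<\infty$, then Assumption~\ref{a3} holds with $\theta=0$, and Theorem~\ref{thm2} applies. No other bound of this form is sufficient.

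\begin{theorem}\label{thm3}
Let $v_t\ge0$ and $\sum_tv_t=\infty$. For every algorithm with the feedback of Section~\ref{s2}, even a centralized randomized one, there is a sequence of two-player games on $[0,26]^2$ with the following properties. It satisfies Assumption~\ref{a2}, the $F_t$ are uniformly Lipschitz, and $\max_x\|E_{t+1}(x)-E_t(x)\|\le v_t$. Yet, almost surely, $\Gap_t(x_t)\ge1/8$ infinitely often.
\end{theorem}

{\em Proof:} See Appendix~\ref{pG}. \hfill$\blacksquare$

Thus a total variation of order $\log\log T$ can prevent convergence, while a quasi-periodic variation of order $T$ cannot.

\section{Examples}\label{s6}
The Cournot game of \cite{meng} has $N=20$, $\Omega_i=[0,30]$ and, with $s_t=\sin(t/12)$,
\[
J_{i,t}(x)=x_i\Big(\sum_jx_j-21-\frac i9+\Big(1+\frac i2\Big)s_t\Big).
\]
Its coupled constraint is $\sum_ix_i\le N(2+s_t)$. Assumption~\ref{a2} holds with $\bar x_t=0$, and Assumption~\ref{a3} holds with $\theta=1/(24\pi)$. The map $F_t$ is $1$-strongly monotone. By Corollary~\ref{c1}, $\|x_t-x_t^*\|\to0$ almost surely in the original, undamped market.

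For a non-monotone example, let $X=[-3,3]^2$ with a slack constraint, and
\begin{equation}\label{imit}
J_{1,t}=\tfrac12\big(x_1-f_t(x_2)\big)^2,\qquad J_{2,t}=\tfrac12(x_2-x_1)^2,
\end{equation}
where $f_t(\xi)=h_t\clip(\xi+5s_t)$ and $h_t=2+\sin(\sqrt2\,t)$. Equilibria correspond to fixed points of $f_t$. When $s_t$ is near $\pm1$, the only one is $\pm h_t$. In between, as long as $h_t>1$, the two branches are joined by an S-shaped curve. No equilibrium selection is therefore continuous in the phase. Theorem~\ref{thm2} applies with $d=2$.

\section{Conclusion}\label{s7}
It was shown that, with communication, exact first-order feedback and a Slater condition, one algorithm learns the moving equilibria of every asymptotically quasi-periodic convex game. Slow variation alone does not permit this. Several questions remain open: convergence rates, noisy or payoff-based feedback, and whether the schedule in Theorem~\ref{thm1} can be removed when there are infinitely many frequencies.

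\appendices
\section{Proof of Lemma \ref{l1}}\label{pA}
By Assumptions~\ref{a2} and \ref{a3}, the data $E_t$ are uniformly bounded. Below, $C$ denotes constants independent of $t$, and the index $t$ is dropped. For a compact convex $S$ and $x,y\in S$, the projection inequality gives
\[
\langle v,x-y\rangle\le(\|v\|+\operatorname{diam}S)\,\|x-\Pi_S(x-v)\|.
\]
Apply this to both parts of (\ref{phi}), using $0$ as the comparison point in the second. For all $y\in X$,
\[
\langle\lambda^0F(x)+\nabla g(x)\lambda,x-y\rangle\le C\rho,\qquad-\lambda^\top g(x)\le C\rho.
\]
By convexity of $g$, it follows that
\[
\lambda^0\langle F(x),x-y\rangle-\lambda^\top g(y)\le C\rho.
\]
Taking $y=\bar x$ gives $\varsigma(1-\lambda^0)\le C\rho+C\lambda^0$. So $\lambda^0$ is eventually bounded away from zero. Taking $y$ feasible gives $\langle F(x),x-y\rangle\le C\rho/\lambda^0\to0$.

Every coordinate of $\lambda$ is at most $1-\lambda^0$. The last block of (\ref{phi}) therefore gives $\min\{[g(x)]_{+,l},\lambda^0\}\le\rho$ for each $l$. Hence $[g(x)]_+\to0$. \hfill$\blacksquare$

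\section{Proof of Lemma \ref{l3}}\label{pB}
For an integer $h\ne0$, the averages $W^{-1}\sum_{\tau\le W}\mathbf e(h\sqrt2\tau^2+\beta\tau)$ tend to zero uniformly in $\beta$, by van der Corput's inequality \cite{kuipers}. Testing against characters shows that the sequence
\[
\tau\mapsto\big(b-\tau,\ \sqrt2\tau^2+\beta\tau+\gamma\big)
\]
is equidistributed in $\B\times\T$, uniformly in $(b,\beta,\gamma)$. For $(b,\beta,\gamma)=(t,-2\sqrt2t,\sqrt2t^2)$, it equals $(s,\sqrt2s^2)$ with $s=t-\tau$. This proves (a).

For (b), let $(b,z)\in\overline O$, $\alpha\in\T^c$ and $\beta,\gamma\in\T$. The set
\[
\{(b',z')\in O:\|(b-b')\alpha\|<1/c,\ \|z-z'\|<1/c\}
\]
is open and nonempty. It contains $A\times\{y_k\}$ for some nonempty open $A$ and some $k\ge1$. By equidistribution, there is $\tau\ge D'$ with
\begin{gather*}
(b-\tau,y_k)\in O,\quad\|\tau\alpha\|<1/c,\quad\|y_k-z\|<1/c,\\
\sqrt2\tau^2+\beta\tau+\gamma\in I_k.
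\end{gather*}
For fixed $(\tau,k)$, these conditions are open in $(b,z,\alpha,\beta,\gamma)$, which ranges over a compact space. Finitely many pairs $(\tau,k)$ therefore suffice, and $W$ can be taken as the largest $\tau$. The same argument, with $k=0$ and without the conditions on $y_k$, proves (c). \hfill$\blacksquare$

\section{Proof of Lemma \ref{l4}}\label{pC}
The zeros of $r$ in $O$ form a compact set. Given $b$, choose an open $U\subseteq Z$ that contains the fixed points in $O_b$ and has $\overline U\subseteq O_b$. By compactness, $U$ has both properties for all $b'$ near $b$. So $\iota(O,b')=\ind(\Phi(b',\cdot),U)$, which is constant near $b$ by a linear homotopy.

{\em The index of a component.} Fix $a>0$. Each fixed point of $\Phi(b,\cdot)$ has a convex neighborhood in $(K_a)_b$. The fixed points over $b$ thus lie in finitely many components of $K_a$.

For a component $C$, choose a clopen $P\supseteq C$ in $K_a$ that misses the others among these, and set $\iota(C,b):=\iota(P,b)$. By additivity, the choice of $P$ is irrelevant. One $P$ can serve two given values of $b$. Since the projection of $C$ on $\B$ is connected, $\iota(C,\cdot)$ is constant on it. If this constant is positive, call $C$ and its points \emph{$a$-positive}.

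The map $\pi:K_a\to\pi(K_a)$ is open, because $K_a$ is a full preimage, and it is closed by compactness. Hence it sends clopen sets to clopen sets. Writing $C$ as a directed intersection of clopen sets shows that $\pi(C)$ is a whole component of $\pi(K_a)$. Translation by any $h\in\B$ with $h\theta=0$ preserves $\Phi$, and so preserves positivity. Therefore the $a$-positivity of $(b,z)$ depends only on the component of $\pi(b,z)$ in $\pi(K_a)$.

{\em Choice of $a',a'',Q$.} Since $d<\infty$, the group $\G$ is a finite union of cosets of a torus, and $\G\times Z$ is locally connected. So $\pi(K_{\eps/4})$ is covered by finitely many connected subsets of $\pi(K_{\eps/2})$.

For $a\ge\eps/2$, the components of $\pi(K_a)$ thus induce a finite partition of $\pi(K_{\eps/4})$, which becomes coarser as $a$ grows. It is constant on some nondegenerate interval $[a',a'']\subset(\eps/2,\eps)$. Choose $Q$ clopen in $\pi(K_{a''})$ that contains the $a'$-positive classes of this partition and misses the others. Then $\U$ is exactly the set of $a'$-positive points of $K_{\eps/4}$.

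{\em Proof of (i).} Every component of $K_{a'}$ that meets $O$ lies in $O$. By additivity, $\iota(O,b)$ is the sum of $\iota(C,b)$ over the components $C\subseteq O$ with a fixed point over $b$. One term is positive, and that fixed point lies in $\U$.

{\em Proof of (ii).} The set $\Sigma\cap K_{a'}$ is clopen in $K_{a'}$. For each $b$, it contains an $a'$-positive component whose projection contains $b$. Hence it contains a clopen $P^b$ with $\iota(P^b,b)>0$. The sets $\{b':\iota(P^b,b')>0\}$ are clopen and cover $\B$. Refine them to a finite clopen partition, and over each cell let $P$ coincide with the corresponding $P^b$. \hfill$\blacksquare$

\section{Proof of Lemma \ref{l5}}\label{pD}
The following fact makes the explored region spread.

\begin{lemma}\label{l7}
Let $f:\B\to[0,1]$ be measurable, let $b$ be in the support of the measure $f(h)\,dh$, and let $c\ge1$. Then $b$ has a neighborhood $A$ such that, for all $b'\in A$ and all $\alpha\in\T^c$,
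\[
\int_{\|(b'-h)\alpha\|<1/c}f(h)\,dh>0.
\]
\end{lemma}

{\em Proof:} The function $w(\xi):=\prod_{l=1}^c[1-2c\|\xi_l\|]_+$ on $\T^c$ has nonnegative summable Fourier coefficients $\hat w(k)$. Put
\[
H_\alpha(b'):=\int f(h)\,w\big((b'-h)\alpha\big)\,dh.
\]
Then $|H_\alpha(b')-H_\alpha(b)|\le\|f(\cdot+b')-f(\cdot+b)\|_1$, so the family $\{H_\alpha\}$ is equicontinuous. It suffices to prove $\inf_\alpha H_\alpha(b)>0$.

Suppose that $H_{\alpha_i}(b)\to0$. Pass to a diagonal subsequence along which, for each $k\in\mathbb Z^c$, the sequence $k\cdot\alpha_i\in\T$ either is eventually a constant $\gamma_k$ or takes each value finitely often. Let $\Lambda\ni0$ be the set of $k$ of the first kind. For the other $k$, the characters $\mathbf e(h\,k\cdot\alpha_i)$ tend weakly to zero in $L^2(\B)$, by Bessel's inequality. Hence $w(h\alpha_i)$ tends weakly to
\[
\bar w(h):=\sum_{k\in\Lambda}\hat w(k)\,\mathbf e(h\gamma_k).
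\]
This function is continuous, and it is nonnegative as a weak limit of nonnegative functions. Also $\bar w(0)\ge\hat w(0)>0$. Therefore $H_{\alpha_i}(b)\to\int f(h)\bar w(b-h)\,dh>0$, a contradiction. \hfill$\blacksquare$

Suppose that Lemma~\ref{l5} fails. For each $\ell$, take a run that refutes it, and let $t_\ell$ be its value of $t_0+\ell$. Fix a free ultrafilter on the indices $\ell$. Limits are taken along it, and ``most $\ell$'' means all $\ell$ in some member of it. Let $b_*:=\lim t_\ell\in\B$.

By Lemma~\ref{l3}(a), for each nonempty open $A'\subseteq\B$ and each $k\ge0$, the set
\begin{equation}\label{dens}
\{s\ge1:\ t_\ell-s\in A',\ \kappa(t_\ell-s)=k\ \text{ for most }\ell\}
\end{equation}
has positive lower density. Indeed, for each fixed $W$, the set of such $s\le W$ is the same for most $\ell$. For $s$ in (\ref{dens}), one has $b_*-s\in\overline{A'}$.

Let $\zeta_s:=\lim z_{t_\ell-s}$, where the action is taken from run $\ell$. Let $\nu$ be a weak$^*$ cluster point, as $W\to\infty$, of the uniform measures on the points $(b_*-s,\zeta_s)$, $s=1,\ldots,W$. Its first marginal is Haar measure. Put
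\[
\Sigma:=\operatorname{supp}\nu\cap\{r<a\}.
\]

{\em Step 1: every $(b,z)\in\Sigma$ has an open neighborhood $A\times Y\subseteq\{r<a\}$ such that, for each $s\ge1$,}
\begin{equation}\label{lic}
b_*-s\in A\ \Longrightarrow\ u_{t_\ell-s}<a\text{ on all of }Y\text{ for most }\ell.
\end{equation}
Take an open neighborhood $A_0\times Y\subseteq\{r<a\}$ of $(b,z)$ with $\operatorname{diam}Y<1/c$. The first marginal of the restriction of $\nu$ to it has a density $f\le1$, and $b$ lies in its support. Let $A\subseteq A_0$ be an open neighborhood given by Lemma~\ref{l7}.

If $b_*-s\in A$, then for each $\alpha\in\T^c$ the open set
\[
\{(h,z')\in A_0\times Y:\|(b_*-s-h)\alpha\|<1/c\}
\]
has positive $\nu$-measure. So it contains $(b_*-s',\zeta_{s'})$ for some $s'\ge s+D$. The condition $\|(s'-s)\alpha\|<1/c$ is open in $\alpha$, so finitely many such $s'$ serve all $\alpha$.

For most $\ell$, the corresponding rounds $t_\ell-s'$ are in the record, have their actions in $Y$, and have observed residual below $a$. This proves (\ref{lic}).

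{\em Step 2: $\Sigma$ satisfies the hypothesis of Lemma~\ref{l4}(ii).} Let $A'$ be nonempty and open with $\overline{A'}\subseteq A$, and let $y_k\in Y$ with $k\ge1$. For $s$ in (\ref{dens}), the search rule and (\ref{lic}) give $\zeta_s=y_k$. Hence $\nu(\overline{A'}\times\{y_k\})>0$. It follows that $A\times Y\subseteq\Sigma$. So $\Sigma$ is open, and therefore clopen in $\{r<a\}$.

Next apply (\ref{dens}) with $k=0$ and an arbitrary $A'$. Resting plays lie in the compact set $\U$, so $\nu(\U\cap(\overline{A'}\times Z))>0$. The compact set $\operatorname{supp}\nu\cap\U=\Sigma\cap\U$ thus has a dense projection on $\B$, and hence projects onto $\B$.

{\em Step 3: completeness persists.} Take $P$ from Lemma~\ref{l4}(ii), and an open $O\supseteq P$ with $\overline O\subseteq\Sigma$. Every slice of $O':=O\cap\{r<\eps/32\}$ is open and contains a fixed point. Let $W$ serve in Lemma~\ref{l3}(b) for both $O$ and $O'$, with $D'=D$.

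For each $s\le W$, the slice of $\overline O$ over $b_*-s$ is covered by finitely many sets $Y$ to which (\ref{lic}) applies. By compactness, these also cover the nearby slices. So, for most $\ell$, the $W$ rounds before $t_\ell$ are $O$-complete.

Take such an $\ell$, so large that these rounds are in the record and
\[
\Delta_{t_\ell-W}<\min\big\{a-\max\nolimits_{\overline O}r,\ \eps/32\big\}.
\]
Suppose that the $W$ rounds before some $t\ge t_\ell$ are $O$-complete. Lemma~\ref{l3}(b) gives $u_t<a$ on $O_t$ and $u_t<\eps/16$ on $O'_t$. So the rule does not stop, and round $t$ is $O$-complete. By induction, these conclusions hold for all $t\ge t_\ell$.

{\em Step 4: a certificate.} Write $\eta=\eta_j$. By Urysohn's lemma, there is a continuous $\chi^*$ that equals $2$ on $P$, and equals $-2$ on $K_{a'}\setminus P$ and outside $O$. By the Stone--Weierstrass theorem, there are $q$ and $\alpha$ such that, everywhere,
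\begin{align*}
|\Xi_q(b\alpha,z)-\chi^*(b,z)|&<1,\\
\|\Psi_q(b\alpha,z)-\Phi(b,z)\|&<\eta/2.
\end{align*}
If $|\chi_s(z)|\le1$, then $r(s,z)>a'>4\eta$, and hence $\|z-\psi_s(z)\|>3\eta$. A linear homotopy and additivity give $\ind(\psi_s,\{\chi_s>0\})=\iota(P,s)>0$. This is (C1).

If $\chi_s(y)>-1$, then $y\in O_s$. Step 3 and $\Delta_{t_\ell}<\eta/2$ give (C2) on $[t_\ell,\infty)$. Since $q\le\ell$ for most $\ell$, most of the chosen runs satisfy the conclusion of Lemma~\ref{l5}. This is a contradiction. \hfill$\blacksquare$

\section{Proof of Lemma \ref{l6}}\label{pE}
Let $\delta>0$ be a lower bound, in the maximum metric, on the distance between $Q$ and its complement in $\pi(K_{a''})$. Make the following choices in order.
\begin{itemize}
\item Take a rational $a\in(a',a'')$, and let $\gamma:=\min\{a''-a,\eps/16\}$.
\item Take $c>\max\{c_{j-1},d,1/\delta\}$ with $\omega(c)<\gamma/2$.
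\item Take $\ell$ from Lemma~\ref{l5}, and $t_*\ge\ell$ with $\Delta_{t_*}<\gamma/4$.
\item Take $k_0$ such that the open $1/c$-balls about $y_1,\ldots,y_{k_0}$ cover $Z$.
\item Take $W$ from Lemma~\ref{l3}(c), with $ck_0$ in place of $c$ and $D'=\ell+D$.
\end{itemize}
Consider the run from this entry until the next Search$(j-1)$, if there is one.

First, every play has $\pi(t,z_t)\in Q$. This holds during the entry. Each later play is made at a level $i\ge j$, with $a_i\le a$, $c_i\ge c$ and a record contained in $\R_j$. By Lemma~\ref{l2}, it satisfies $r(t,z_t)<a+\gamma\le a''$, and $\pi(t,z_t)$ is at distance less than $\delta$ from $\pi(s,z_s)$ for its parent $s$. The assertion follows by induction.

Now consider a Search$(j)$ begun in round $t_0$, and suppose that
\begin{equation}\label{inv}
\rho_s\le\eps/8\quad\text{for all resting }s\in[t_0-W,t_0).
\end{equation}
This is true for the first one. We claim that $\min_ku_t(y_k)\le\eps/8$ for $t_0\le t<t_0+\ell$.

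Otherwise, for each $k\le k_0$, take $\alpha_k$ attaining the maximum in (\ref{u}) for $y_k$. Lemma~\ref{l3}(c) gives a resting round
\[
s\in[t-W,t-\ell-D]\subseteq[t_0-W,t_0)
\]
with $\|(t-s)\alpha_k\|<1/c$ for all $k\le k_0$. This round is in $\R_j$, and $z_s$ is within $1/c$ of some $y_k$ with $k\le k_0$. Then $u_t(y_k)\le\rho_s\le\eps/8$, a contradiction.

So the rule does not stop in its first $\ell$ rounds. Its resting plays there have $r<\eps/8+\gamma<\eps/4$, and hence lie in $\U$. By Lemma~\ref{l5}, the search finishes with a certificate.

The resting plays in its last $L+D\ge W$ rounds have $\rho_t<\eps/16+\gamma\le\eps/8$. The same bound holds for every play at a level above $j$, because $\eps_{j+1}=\eps/16$. Thus (\ref{inv}) holds again whenever the next Search$(j)$ begins. By induction, every Search$(j)$ succeeds, and Search$(j-1)$ is never started. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm2}}\label{pF}
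Let $\mathcal A_j$ be the event that Search$(j)$ is run only finitely often. Suppose that all $\mathcal A_j$ occur. Then the current level tends to infinity. A play at level $j\ge2$ has $c_j\ge j$ and a parent $s\ge j-1$. By Lemma~\ref{l2},
\[
\rho_t\le\eps_j+\omega(j)+2\Delta_{j-1}.
\]
So $\rho_t\to0$, and Lemma~\ref{l1} applies. It remains to show that, for each $j\ge0$, the sample paths on which $j$ is the first index for which $\mathcal A_j$ fails have probability zero.

Fix such a path. From some time on, the parameters of level $j$ are constant and every Search$(j)$ succeeds. Let $t_1<t_2<\cdots$ be the later rounds in which Entry$(j+1)$ begins. Let $\eps=\eps_{j+1}$, and take $\U$ and $(a,c,\ell,W)$ from Lemmas~\ref{l4} and \ref{l6} for level $j+1$. We show that infinitely many of these entries meet the hypothesis of Lemma~\ref{l6} with conditional probability bounded below.

{\em Step 1: the limit of the certificates.} Use a free ultrafilter on the indices $i$, and let $b_*:=\lim t_i$. Let $\mathcal S$ be the set of points $(b_*-s,y_k)$ with $s>D$, $k\ge1$, and $\kappa(t_i-s)=k$ for most $i$. As in (\ref{dens}), $\mathcal S$ is dense in $\B\times Z$.

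Let $j\ge1$. The certificate $(q_i,\alpha_i)$ found just before $t_i$ is valid on an interval that ends at $t_i-D-1$ and whose length tends to infinity. Since $q_i\le\ell_j$, there is $q$ with $q_i=q$ for most $i$. Put $\alpha:=\lim\alpha_i$, $\beta:=\lim t_i\alpha_i$, and
\[
(\psi,\chi)(b,z):=(\Psi_q,\Xi_q)\big(\beta+(b-b_*)\alpha,\ z\big).
\]
For fixed $s$, the two functions of certificate $i$ in round $t_i-s$ converge uniformly to $(\psi,\chi)(b_*-s,\cdot)$. Likewise, $\phi_{t_i-s}\to\Phi(b_*-s,\cdot)$.

Pass to the limit in (C1) and (C2) at the points of $\mathcal S$. By density,
\begin{align*}
\|z-\psi(b,z)\|&\ge3\eta_j&&\text{on }\{|\chi|<1\},\\
\|\Phi(b,z)-\psi(b,z)\|&\le\eta_j&&\text{on }\{\chi>-1\}.
\end{align*}
So $r\ge2\eta_j>\eps$ on the boundary of $O:=\{\chi>0\}$.

Fix $s>D$ and $b=b_*-s$. For most $i$, the certified set in round $t_i-s$ differs from $O_b$ only inside $\{|\chi(b,\cdot)|<1/2\}$, where its boundary also lies. On this band, the linear homotopy from the certified map to $\Phi(b,\cdot)$ has no fixed point. Hence $\iota(O,b)>0$. By local constancy and density, this holds for every $b\in\B$. Moreover, (C2) gives
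\begin{equation}\label{played}
z_{t_i-s}=y_k\ \text{ for most $i$, if }(b_*-s,y_k)\in\mathcal S\cap O.
\end{equation}
For $j=0$, take $O=\B\times Z$. Its boundary is empty, its index is $1$, and (\ref{played}) holds because Search$(0)$ plays every probe.

{\em Step 2: a favorable entry.} The set
\[
V:=O\cap\U\cap\{r<\eps/8\}
\]
is open, since $Q$ is open in $\pi(K_{a''})$. By Lemma~\ref{l4}(i), all its slices are nonempty. For each $0\le s<W$, choose $k_s\ge1$ with $(b_*+s,y_{k_s})\in V$.

For every $\alpha'\in\T^c$, density gives a point $(b_*-s',y)\in\mathcal S\cap V$ with $\|(s+s')\alpha'\|<1/c$ and $\|y-y_{k_s}\|<1/c$. Finitely many such points serve all $\alpha'$. By (\ref{played}), for most $i$ these points were played in rounds of $\R_j$, with observed residual below $\eps/8$. Thus, for most $i$ and all $s<W$,
\begin{gather*}
u_{t_i+s}(y_{k_s};c,\R_j)<\eps/8<a,\qquad(t_i+s,y_{k_s})\in\U,\\
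\|y_{k_s}-\phi_{t_i+s}(y_{k_s})\|<\eps/8.
\end{gather*}
If the entry draws $(a,c,\ell,W)$ and then $k_0,\ldots,k_{W-1}$, Lemma~\ref{l6} shows that $\mathcal A_j$ occurs. The probability of these draws is positive and does not depend on $i$.

{\em Step 3: conclusion.} Along the chosen path, the conditional probability of $\mathcal A_j$ given the draws made so far does not tend to zero, although $\mathcal A_j$ fails. By L\'evy's zero--one law, this conditional probability converges almost surely to the indicator of $\mathcal A_j$. Such paths therefore form a null set. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm3}}\label{pG}
Use the costs (\ref{imit}) on $[0,26]^2$, with $g_t\equiv-1$ and $f_t(\xi)=\xi+w_t(\xi)$. The feedback depends on the game only through $w_t(x_{2,t})$. Call a round \emph{bad} if $|w_t(x_{2,t})|=1$. In a bad round, one of the players is at distance at least $1/2$ from its best response, so $\Gap_t(x_t)\ge1/8$ by (\ref{gain}).

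Time is divided into cycles. Each cycle has two fresh fair bits $e,e'$ and uses
\begin{align*}
w_t(\xi)=\clip\max\big\{&1-\xi,\\
&\min\{\xi-\sigma_t-4e,\ 20+4e'-\xi\}\big\},
\end{align*}
where $\sigma_t$ decreases from $26$ to $-5$ in steps of at most $v_t$. At $\sigma_t=26$, this function is $\clip(1-\xi)$ for all values of the bits. After $\sigma_t=-5$, it is returned to $\clip(1-\xi)$ by linear interpolation, with weight increments at most $v_t/2$.

Since $\sum_tv_t=\infty$, infinitely many cycles fit on a schedule that does not depend on the bits. Each $w_t$ is $1$-Lipschitz, is nonnegative on $[0,1]$, and equals $-1$ on $[25,26]$. So $f_t$ maps $[0,26]$ into itself, and the regularity and variation requirements hold.

Condition on the algorithm's seed and on the bits of earlier cycles. We show that one of the four values of $(e,e')$ causes a bad round. While $\sigma_t\ge3$, a play with $x_{2,t}<2$ reveals nothing about the bits.

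{\em Case 1: the algorithm plays $\xi=x_{2,t}\ge2$ while $\sigma_t\ge3$.} The first such play is the same for all values of the bits. There, $w_t(\xi)$ is the clipped inner minimum. The values of this minimum for $(e,e')=(0,1)$ and $(1,0)$ differ by $4$. One of them therefore gives a bad round.

{\em Case 2: it does not.} Take $e=0$. For $\xi<19$, the value $w_t(\xi)$ does not depend on $e'$. Suppose that the algorithm plays $\xi\ge19$ by the time that $\sigma_t=-5$. The first such play is the same for both values of $e'$, and $w_t(\xi)=\clip(20+4e'-\xi)$ there. It is bad for one value of $e'$. If there is no such play, then the round with $\sigma_t=-5$ is bad, because $w_t=1$ on $[0,19]$ in that round.

Each cycle thus contains a bad round with conditional probability at least $1/4$. Almost surely, there are infinitely many bad rounds. By Fubini's theorem, this holds almost surely over the seed for some fixed sequence of bits. \hfill$\blacksquare$

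\end{document}
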